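\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ii}{\mathrm i}
\newcommand{\Lap}{\mathcal L}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Span}{span}
\setlist[enumerate]{label=(\roman*)}

\title{Exact decay of the Laguerre coefficients of multivariate gamma convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate generalized gamma convolutions rarely have an explicit density, and are evaluated and estimated by means of a tensorized Laguerre basis. The analysis of this method rests on a theorem of Laverny, Masiello, Maume-Deschamps and Rulli\`ere, according to which the coefficients of a well-behaved gamma convolution decay exponentially. We show that this statement is false, and we determine the true decay in every dimension. Exponential decay requires independent marginals with integer Thorin masses. For every other finite gamma convolution we compute the exact polynomial exponent of the coefficients. When the density is square-integrable, we also give the asymptotics of the truncation error in each coordinate, logarithmic factor included. We then prove a uniform bound with optimal exponent, valid for non-atomic Thorin measures, and show that the Laguerre estimator is consistent at a fixed truncation level, with no constraint on its parameters.
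\end{abstract}

\tableofcontents

\section{Introduction}

Generalized gamma convolutions go back to Thorin's proof that the log-normal distribution is infinitely divisible~\cite{thorin}. Their univariate theory is the subject of Bondesson's monograph~\cite{bondesson92}. The multivariate class~\cite{bondesson09}, whose first member is Cherian's bivariate gamma distribution~\cite{cherian}, consists of additive factor models with gamma factors and of their limits.

Statistical work on the class is recent. Miles, Furman and Kuznetsov~\cite{mfk} approximate a known univariate member by finite convolutions. Laverny, Masiello, Maume-Deschamps and Rulli\`ere~\cite{lmmr} gave the first estimator from data, which matches coefficients in a tensorized Laguerre basis. It was adapted to high dimensions in~\cite{laverny}, and a kernel alternative was proposed in~\cite{gonin}.

The main theorem of~\cite{lmmr}, Theorem~3.2.1 there, asserts that the Laguerre coefficients of every ``$\varepsilon$-well-behaved'' gamma convolution satisfy
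\begin{equation}\label{eq:claim}
|a_{\bm k}|\le B(d,\varepsilon')(1+\varepsilon')^{-|\bm k|},\qquad 0<\varepsilon'<\varepsilon .
\end{equation}
This bound controls the truncation error in the consistency proof of~\cite{lmmr}, on which the consistency results of~\cite{laverny} depend. However, it already fails for a gamma variable of shape $3/2$.

In dimension one, the tools needed to correct it are classical. The effect of a singularity of the Laplace transform at infinity on Laguerre coefficients is known in numerical inversion~\cite{acw}. Finite mixtures of gamma densities with integer shapes have exponentially small coefficients~\cite{cgc}, and sharp rates for univariate algebraic and logarithmic singularities are given in~\cite{zlx}. In higher dimensions, a rate of decay is usually assumed, as in~\cite{dussap}. Analytic combinatorics treats related rational generating functions in a given direction~\cite{bmp}, whereas we need real exponents and bounds over all directions. We know of no earlier determination of the rate for multivariate gamma convolutions.

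We first characterize the generalized gamma convolutions whose coefficients decay exponentially. They all have independent marginals, so \eqref{eq:claim} fails for \emph{every} dependent model. Our main result, Theorem~\ref{thm:main}, then gives the true rate for all finite gamma convolutions, well-behaved or not. The exponent of the coefficients is a minimum over hyperplanes, and that of the truncation error is a minimum over the subspaces spanned by the scales. We also recover the two other features of~\cite{lmmr}, a constant that is uniform over a class of models and the consistency of the estimator, the latter under weaker assumptions.

Several ideas are borrowed. The generating function is the one used in~\cite{lmmr}. Measuring the decay of Fourier coefficients by finite differences is standard~\cite{dl}. Our decomposition of the frequency space is the power counting method of Weinberg~\cite{weinberg} and Hepp~\cite{hepp}. Formulas of the same shape as ours, with a minimum over flats and a longest chain, give the log canonical threshold of a hyperplane arrangement and its multiplicity~\cite{mustata,kw}. To pass from two-sided bounds to an equivalent we use an integration theorem from~\cite{ccrs}.

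Section~\ref{sec:background} recalls the class and its Laguerre expansion. Section~\ref{sec:decay} contains the results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} lists what remains open. Three lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Gamma convolutions and their Laguerre expansions}\label{sec:background}

Vectors are written in bold, and $\bm e_1,\dots,\bm e_d$ is the canonical basis of $\R^d$. For a non-negative vector, $|\bm x|=x_1+\dots+x_d$. We write $\|\bm x\|$ for the Euclidean norm and $\|\bm x\|_0$ for the number of non-zero components. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Unless otherwise stated, $C$ depends only on the distribution and on fixed auxiliary parameters. For $\bm v,\bm\xi\in\R^d$ we set
\[
\ell_{\bm v}=\ell_{\bm v}(\bm\xi)=|1+\ii\ps{\bm v}{\bm\xi}| .
\]

\subsection{Definitions}

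\begin{definition}[$\mathcal G_d$ and $\mathcal G_{d,n}$]
A Thorin measure is a positive measure $\nu$ on $\R_+^d\setminus\{\bm0\}$ with $\int\ln(1+|\bm s|)\,\nu(d\bm s)<\infty$. We write $\bm X\sim\mathcal G_d(\nu)$ when
\[
\Lap(\bm z):=\mathbb E\,e^{-\ps{\bm z}{\bm X}}=\exp\Big(-\int\ln(1+\ps{\bm s}{\bm z})\,\nu(d\bm s)\Big),\qquad \Re\bm z\ge\bm0 .
\]
If $\nu=\sum_{i=1}^n\alpha_i\delta_{\bm s_i}$, with shapes $\alpha_i>0$ and scales $\bm s_i\ne\bm0$, we write $\bm X\sim\mathcal G_{d,n}(\bm\alpha,\bm s)$.
\end{definition}

The Thorin mass of the $j$th marginal is $\beta_j=\nu\{\bm s:s_j>0\}$. We assume that all $\beta_j$ are positive, so that $X_j>0$ almost surely. Otherwise $X_j=0$, and the coefficients below do not depend on $k_j$.

By the criterion of~\cite[Property~3.2.4]{lmmr}, a finite gamma convolution is \emph{well-behaved} when $|\bm\alpha|>1$ and no proper subspace carries more than half of the mass of $\nu$. For $d=1$ it is $\varepsilon$-well-behaved when, in addition, its scales lie in the interior of
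\[
K_\varepsilon=\Big[\frac{\varepsilon}{2+\varepsilon},\frac{2+\varepsilon}{\varepsilon}\Big].
\]

\subsection{The generating function of the coefficients}

Let $\varphi_k(x)=\sqrt2e^{-x}L_k(2x)$, where $L_k$ is the $k$th Laguerre polynomial. The products $\varphi_{\bm k}(\bm x)=\prod_j\varphi_{k_j}(x_j)$ form an orthonormal basis of $L_2(\R_+^d)$. We use three classical facts~\cite{szego}. First, $|\varphi_k|\le\sqrt2$. Second, the Fourier transform of $\varphi_k$, extended by zero, has modulus $\sqrt2/|1+\ii\xi|$. Third,
\[
\sum_{k\ge0}\varphi_k(x)y^k=\frac{\sqrt2}{1-y}e^{-xz(y)},\qquad z(y)=\frac{1+y}{1-y},\quad|y|<1 .
\]
The coefficients $a_{\bm k}=\mathbb E\,\varphi_{\bm k}(\bm X)$ are therefore defined even if $\bm X$ has no density, and on the unit polydisc
\begin{equation}\label{eq:R}
R(\bm y):=\sum_{\bm k\in\N^d}a_{\bm k}\bm y^{\bm k}=\frac{2^{d/2}}{\prod_j(1-y_j)}\,\Lap\big(z(y_1),\dots,z(y_d)\big).
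\end{equation}

\begin{example}[Failure of \eqref{eq:claim}]\label{ex:gamma}
A gamma variable with scale $1$ and shape $\alpha>1$ is $\varepsilon$-well-behaved for every $\varepsilon$, and $R(y)=2^{1/2-\alpha}(1-y)^{\alpha-1}$. For $\alpha=3/2$,
\[
a_k=\frac{(-1)^k}{2}\binom{1/2}{k}\sim-\frac{k^{-3/2}}{4\sqrt\pi}.
\]
The proof in~\cite{lmmr} treats $y=1$ as a regular point because $R$ is bounded there, but it is a branch point. Even among integer shapes the constant in \eqref{eq:claim} cannot be uniform, since $\alpha=2k+1$ gives $|a_k|\sim(2\pi k)^{-1/2}$.
\end{example}

\subsection{Reduction to one variable}\label{sec:reduction}

We study one coordinate at a time, say the first, and take the Fourier transform in the others. Write $\bm\xi=(\xi_1,\bm\eta)$ with $\bm\eta\in\R^{d-1}$. Integrals in $\bm\eta$ are omitted when $d=1$. Let
\[
c_m(\bm\eta)=\mathbb E\big[\varphi_m(X_1)e^{-\ii\ps{(0,\bm\eta)}{\bm X}}\big],\qquad
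R_{\bm\eta}(y)=\sum_{m\ge0}c_m(\bm\eta)y^m=\frac{\sqrt2}{1-y}\Lap(z(y),\ii\bm\eta).
\]
Then, with a constant that depends only on $d$,
\begin{equation}\label{eq:sup}
|a_{\bm k}|\lesssim\int|c_{k_1}(\bm\eta)|\prod_{l\ge2}\ell_{\bm e_l}^{-1}\,d\bm\eta .
\end{equation}
Indeed, Fourier inversion gives this bound when $\prod_{l\ge2}\varphi_{k_l}$ is replaced by its convolution with a Gaussian density. The Gaussian is removed by dominated convergence, because $\prod_{l\ge2}\varphi_{k_l}$ is almost surely continuous at $(X_2,\dots,X_d)$. If $\bm X$ has a density in $L_2$, the identities of Parseval and Plancherel give
\begin{equation}\label{eq:parseval}
\sum_{\bm k:\,k_1=m}a_{\bm k}^2=(2\pi)^{1-d}\int|c_m(\bm\eta)|^2\,d\bm\eta .
\end{equation}

For a scale $\bm s$ with $s_1>0$, put
\[
\bm s'=\bm s-s_1\bm e_1,\qquad D_{\bm s}=1+s_1+\ii\ps{\bm s'}{\bm\xi},\qquad\omega_{\bm s}=1-2s_1/D_{\bm s}.
\]
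These do not depend on $\xi_1$. A direct computation gives
\begin{equation}\label{eq:omega}
1+\ps{\bm s}{(z(y),\ii\bm\eta)}=D_{\bm s}\frac{1-\omega_{\bm s}y}{1-y},\qquad
|1-\omega_{\bm s}|^2=s_1(1-|\omega_{\bm s}|^2).
\end{equation}
Hence $|\omega_{\bm s}|<1$ and, when $\nu$ is finite with bounded support,
\begin{equation}\label{eq:factor}
R_{\bm\eta}(y)=R_{\bm\eta}(0)\,(1-y)^{\beta_1-1}\exp\Big(-\int_{s_1>0}\ln(1-\omega_{\bm s}y)\,\nu(d\bm s)\Big).
\end{equation}

\section{Decay of Laguerre coefficients}\label{sec:decay}

\subsection{Characterization of exponential decay}

The first result identifies, in the whole class $\mathcal G_d$, the distributions that satisfy \eqref{eq:claim} with some constant.

\begin{theorem}[Exponential decay]\label{thm:exp}
Let $\bm X\sim\mathcal G_d(\nu)$ and $\varepsilon>0$. The following are equivalent:
\begin{enumerate}
\item $\sup_{\bm k}(1+\varepsilon')^{|\bm k|}|a_{\bm k}|<\infty$ for all $0<\varepsilon'<\varepsilon$.
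\item Every $\beta_j$ is an integer, and $\nu$ is carried by $\bigcup_jK_\varepsilon\bm e_j$.
\end{enumerate}
In particular, exponential decay forces the marginals to be independent.
\end{theorem}

\begin{proof}
Statement (i) means that $R$ is analytic on the polydisc of radius $1+\varepsilon$. Under (ii), $R$ is a product of univariate functions of the form \eqref{eq:factor}, with $\beta_j-1\in\N$ and $|\omega_s|=|1-s|/(1+s)\le1/(1+\varepsilon)$. So (i) holds.

Assume (i). By \eqref{eq:R}, $F(\bm y)=\Lap(z(y_1),\dots,z(y_d))$ extends analytically to the same polydisc. Set $y_l=-1$ for $l\ne j$. The Laplace transform $\Lap_j$ of $X_j$ then extends analytically to the complement, in the Riemann sphere, of the closed disc with diameter $-K_\varepsilon$, and it is real at real points. Now
\[
-\frac{\Lap_j'(z)}{\Lap_j(z)}=\int\frac{U_j(du)}{z+u},
\]
where $U_j$ is the image under $\bm s\mapsto1/s_j$ of $\nu$ restricted to $\{s_j>0\}$. By Stieltjes inversion, the mass of $U_j$ outside $K_\varepsilon$ consists of atoms, which give poles with positive residues. But the residues of $-\Lap_j'/\Lap_j$ are negative in a region where $\Lap_j$ is analytic. Thus $s_j\in\{0\}\cup K_\varepsilon$ for $\nu$-almost every $\bm s$.

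It follows that $\nu$ is finite and that $\Lap_j(x)\asymp x^{-\beta_j}$ as $x\to+\infty$. Since $\Lap_j$ is analytic at infinity, $\beta_j$ is an integer.

For $\bm y\in(0,1)^d$ we have $0<F(\bm y)\le\Lap_j(z(y_j))\lesssim(1-y_j)^{\beta_j}$. By the identity theorem, the derivatives of $F$ in $y_j$ of order less than $\beta_j$ vanish on $\{y_j=1\}$. So the Taylor series of $F$ at $\bm1$ is divisible by $\prod_j(1-y_j)^{\beta_j}$. On the other hand, $F(y,\dots,y)\asymp(1-y)^{\nu(\R_+^d)}$ as $y\uparrow1$. Therefore
\[
\nu(\R_+^d)\ge\sum_j\beta_j=\int\|\bm s\|_0\,\nu(d\bm s),
\]
and $\|\bm s\|_0=1$ almost everywhere.
\end{proof}

\subsection{Exact rates for finite gamma convolutions}

In this subsection $\bm X\sim\mathcal G_{d,n}(\bm\alpha,\bm s)$ and $I_j=\{i:s_{i,j}>0\}$. We measure the decay in the $j$th coordinate by
\[
A_j(m)=\sup_{\bm k:\,k_j=m}|a_{\bm k}|\qquad\text{and}\qquad T_j(m)=\sum_{\bm k:\,k_j>m}a_{\bm k}^2 .
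\]
Call the coordinate $j$ \emph{exceptional} if $\beta_j$ is an integer and $\bm s_i\in\R\bm e_j$ for all $i\in I_j$. In that case $X_j$ is independent of the other components and the coefficients factorize. By Theorem~\ref{thm:exp} applied to $X_j$, they decay exponentially in $k_j$. The next theorem covers all other cases.

\begin{theorem}[Exact decay of Laguerre coefficients]\label{thm:main}
Let $\bm X\sim\mathcal G_{d,n}(\bm\alpha,\bm s)$, let $j$ be a non-exceptional coordinate, and let $\gamma_j,\rho_j,q_j$ be given by Definition~\ref{def:exponents} below.
\begin{enumerate}
\item The coefficients decay with exponent exactly $\gamma_j$:
\[
A_j(m)\lesssim m^{-\gamma_j}(\ln m)^{d-1}\quad(m\ge2),\qquad\limsup_{m\to\infty}m^{\gamma_j}A_j(m)>0 .
\]
\item If $\bm X$ has a density $f\in L_2(\R_+^d)$, there is $C_j\in(0,\infty)$ such that
\[
T_j(m)\sim C_j\,m^{-\rho_j}(\ln m)^{q_j-1}\qquad(m\to\infty).
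\]
\end{enumerate}
\end{theorem}

The squared error of the expansion truncated at $\bm m$ lies between $\max_jT_j(m_j)$ and $\sum_jT_j(m_j)$. So when no coordinate is exceptional,
\[
\Big\|f-\sum_{\bm k\le\bm m}a_{\bm k}\varphi_{\bm k}\Big\|_2^2\asymp\sum_{j=1}^dm_j^{-\rho_j}(\ln m_j)^{q_j-1}\qquad(m_1,\dots,m_d\ge2).
\]

\begin{definition}[The exponents]\label{def:exponents}
A \emph{$j$-normal} is a vector $\bm u\in\R^d$ with $u_j\ne0$ and $\ps{\bm s_i}{\bm u}=0$ for at least one $i\in I_j$. The exponent $\gamma_j$ is the smallest of the numbers
\[
\frac{\nu\{\bm s:\ps{\bm s}{\bm u}\ne0\}+\|\bm u\|_0-1}{2},\qquad\bm u\text{ a $j$-normal},
\]
together with $\beta_j$ if $\beta_j$ is not an integer.

For a proper subspace $V$ of $\R^d$, with complement $V^c=\R^d\setminus V$, let $\chi(V)=2\nu(V^c)-\codim V$ and
\[
w_j(V)=\begin{cases}
0&\text{if }\bm e_j\in V,\\
0&\text{if }\beta_j\in\N\text{ and }\bm s_i-s_{i,j}\bm e_j\in V\text{ for all }i\in I_j,\\
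2&\text{if }\bm e_j\notin V\text{ and }\bm s_i\in V\text{ for some }i\in I_j,\\
1&\text{otherwise.}
\end{cases}
\]
A \emph{flat} is a proper subspace spanned by scales, $\{\bm0\}$ included. We set
\[
\rho_j=\min\big\{\chi(V)/w_j(V):V\text{ a flat with }w_j(V)>0\big\},
\]
and $q_j$ is the largest length $q$ of a chain $V_1\subsetneq\dots\subsetneq V_q$ of flats attaining this minimum.
\end{definition}

The second and third cases in $w_j$ exclude each other, and both minima are over non-empty sets when $j$ is not exceptional. The weights reflect the behavior of $\varphi_m$, which resolves distances of order $1/m$ near the origin, but only $1/\sqrt m$ elsewhere.

We need three lemmas before the proof. Fix a finite set $E$ of non-zero vectors spanning $\R^d$. A \emph{chain} is a sequence $\mathcal V=(V_1\subsetneq\dots\subsetneq V_r)$ of proper subspaces. Given a chain, a vector $\bm t\in\N^r$ and a real function $F$ of subspaces, write
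\[
[F]=2^{t_1F(V_1)+\dots+t_rF(V_r)} .
\]
Let $\iota_{\bm v}(V)$ equal $1$ if $\bm v\notin V$, and $0$ otherwise. A \emph{cell} of type $(\mathcal V,\bm t)$ is a measurable set $Q\subset\R^d$ with $\vol Q\lesssim[\codim]$, on which $\ell_{\bm v}\asymp[\iota_{\bm v}]$ for all $\bm v\in E$. The constants must not depend on $\bm t$.

\begin{lemma}[Cells]\label{lem:cells}\leavevmode
\begin{enumerate}
\item $\R^d$ is covered by cells, one for each type $(\mathcal V,\bm t)$, where $\bm t\in\N^d$ and $\mathcal V$ runs over the finitely many chains of $d$ subspaces spanned by elements of $E$.
\item For every chain $\mathcal V$ of length $r$, there are disjoint cells $Q_{\bm t}$ of types $(\mathcal V,\bm t)$, $\bm t\in\N^r$, with $\vol Q_{\bm t}\asymp[\codim]$.
\item Let $0<\rho<P$ and $q\ge1$. Suppose that, on a chain, $w$ takes values in $\{0,1,2\}$, $F>0$ and $F\ge\rho w$, with equality for at most $q$ members. Then for $m\ge2$,
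\[
\sum_{\bm t}\min(1,[w]/m)^P\,[-F]\lesssim m^{-\rho}(\ln m)^{q-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

From now on $j=1$, and we drop this index from $I,\beta,w,\gamma,\rho,q$ and $T$. We take for $E$ the scales, the vectors $\bm e_l$, and the non-zero vectors $\bm s_i'$, $i\in I$. Since $|\Lap(\ii\bm\xi)|=\prod_i\ell_{\bm s_i}^{-\alpha_i}$, on every cell
\begin{equation}\label{eq:Lcell}
|\Lap(\ii\bm\xi)|\asymp[\,V\mapsto-\nu(V^c)\,].
\end{equation}
If $V^\circ$ is the flat spanned by the scales that lie in $V$, then
\begin{equation}\label{eq:flat}
\chi(V)=\chi(V^\circ)+\dim V-\dim V^\circ,\qquad w(V^\circ)=w(V)\ \text{ whenever }w(V)>0 .
\end{equation}
This makes the assumption of Theorem~\ref{thm:main}(ii) explicit.

\begin{property}[Square-integrability]\label{prop:L2}
$\bm X$ has a density in $L_2$ if and only if $\chi(V)>0$ for every flat $V$.
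\end{property}
\begin{proof}
We must decide whether $\int|\Lap(\ii\bm\xi)|^2d\bm\xi$ is finite. If $\chi>0$ on flats, then $\chi>0$ on all proper subspaces by \eqref{eq:flat}. By Lemma~\ref{lem:cells}(i), the integral is then at most a constant times $\sum_{\mathcal V,\bm t}[-\chi]<\infty$. If $\chi(V)\le0$, Lemma~\ref{lem:cells}(ii) for the chain $(V)$ shows that the integral diverges.
\end{proof}

We now look at $R_{\bm\eta}$ on the unit circle. Link $y=e^{\ii\theta}$ to $\xi_1$ by $z(y)=\ii\xi_1$, and put
\[
g(\theta)=R_{\bm\eta}(e^{\ii\theta}),\qquad\lambda=\ell_{\bm e_1},\qquad\lambda'=\max_{i\in I}\ell_{\bm s_i'},\qquad\omega_i=\omega_{\bm s_i}\ (i\in I),\qquad\omega_0=1 .
\]
By \eqref{eq:factor}, $R_{\bm\eta}$ is in the Hardy space $H^1$, so the Fourier coefficients of $g$ are the $c_m(\bm\eta)$. From the definitions and \eqref{eq:omega},
\begin{equation}\label{eq:circle}
\begin{gathered}
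|1-y|=\frac2\lambda,\qquad|d\theta|=\frac{2}{\lambda^2}|d\xi_1|,\qquad|g|=\frac{\lambda}{\sqrt2}|\Lap(\ii\bm\xi)|,\\
|1-\omega_i|\asymp\frac1{\ell_{\bm s_i'}},\qquad|1-\omega_iy|\asymp\frac{\ell_{\bm s_i}}{\lambda\,\ell_{\bm s_i'}}\qquad(i\in I).
\end{gathered}
\end{equation}
Let $I^*=I$ if $\beta\in\N$, and $I^*=I\cup\{0\}$ otherwise. The proximity of $y$ to the singularities of $R_{\bm\eta}$ is measured by
\[
\kappa(\bm\xi)=\max_{i\in I^*}|1-\omega_iy|^{-1}.
\]

\begin{lemma}[Distance to the singularities]\label{lem:kappa}
On every cell, $\kappa\asymp[w]$.
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

For a fixed integer $p\ge1$, let $\Delta_h^pg(\theta)=\sum_{l=0}^p(-1)^{p-l}\binom plg(\theta+lh)$.

\begin{lemma}[Finite differences]\label{lem:diff}
The following bounds hold with constants independent of $\bm\eta$, $\theta$ and $h$.
\begin{enumerate}
\item For $r\in\{1,2\}$ and $0<h\le1$,
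\[
\int_{-\pi}^{\pi}|\Delta_h^pg|^r\,d\theta\lesssim\int_{-\pi}^{\pi}\min(1,h\kappa)^{pr}|g|^r\,d\theta .
\]
\item Fix $M\ge1$. For $h$ small enough, at every point where $1/M\le2ph\kappa\le1$ and $\lambda'/M\le\lambda\le M\kappa$,
\[
\int_0^1|\Delta_{\tau h}^pg(\theta)|^2\,d\tau\gtrsim|g(\theta)|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:diff} turns both quantities into integrals over $\R^d$, which we evaluate cell by cell. Steps 1 and 2 prove (i), with an integer $p>\gamma$. Steps 3 and 4 prove (ii), with an integer $p>\rho$.

\medskip\noindent\emph{Step 1: upper bound on the coefficients.}
Let $k_1=m\ge4$. The $m$th Fourier coefficient of $\Delta^p_{\pi/m}g$ is $(-2)^pc_m(\bm\eta)$. By \eqref{eq:sup}, Lemma~\ref{lem:diff}(i) and \eqref{eq:circle}, followed by Lemmas~\ref{lem:cells}(i) and~\ref{lem:kappa} and \eqref{eq:Lcell},
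\[
|a_{\bm k}|\lesssim\int_{\R^d}\min(1,\kappa/m)^p\,|\Lap(\ii\bm\xi)|\prod_{l=1}^d\ell_{\bm e_l}^{-1}\,d\bm\xi
\lesssim\sum_{\mathcal V,\bm t}\min(1,[w]/m)^p\,[-\psi],
\]
where
\[
\psi(V)=\nu(V^c)+\#\{l:\bm e_l\notin V\}-\codim V .
\]
By Lemma~\ref{lem:cells}(iii), it suffices to show that $\psi(V)>0$ and $\psi(V)\ge\gamma w(V)$ for every proper subspace $V$ spanned by elements of $E$.

We have $\#\{l:\bm e_l\notin V\}\ge\codim V$. Equality holds only for coordinate subspaces, and for these $\nu(V^c)\ge\min_l\beta_l>0$. Thus $\psi(V)>0$ and $\psi(V)\ge\nu(V^c)$.

Let $V$ be any subspace with $w(V)=2$. Complete the image of $\bm e_1$ in $\R^d/V$ into a basis made of images of vectors $\bm e_l$, and add these other vectors to $V$ one at a time. No such step increases $\psi$. We end with a hyperplane $\bm u^\perp$, where $\bm u$ is a $1$-normal. Hence $\psi(V)\ge\psi(\bm u^\perp)\ge2\gamma$.

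Let now $w(V)=1$. Then $V$ contains no $\bm s_i$ with $i\in I$, so $\psi(V)\ge\beta$. This suffices if $\beta\notin\N$. If $\beta\in\N$, there is $i\in I$ with $\bm s_i'\notin V$. The elements of $E$ that span $V$ are all orthogonal to $\bm e_1$, so $V'=V+\R\bm s_i$ does not contain $\bm e_1$. Then $w(V')=2$ and, as $\psi(V)\ge\beta\ge1$,
\[
2\gamma\le\psi(V')\le\psi(V)+1\le2\psi(V).
\]

\medskip\noindent\emph{Step 2: lower bound on the coefficients.}
Suppose first that $\gamma=\beta\notin\N$. By \eqref{eq:R}, $R(y,0,\dots,0)=(1-y)^{\beta-1}H(y)$, where $H$ is a non-zero multiple of
\[
\prod_{i\in I}\Big(1-\Big(1-\frac{2s_{i,1}}{1+|\bm s_i|}\Big)y\Big)^{-\alpha_i}.
\]
So $H$ is analytic and non-zero near the closed unit disc. Darboux's method~\cite[\S8.4]{szego} gives $a_{m\bm e_1}\sim H(1)m^{-\beta}/\Gamma(1-\beta)$.

Otherwise $2\gamma=b+r-1$, where $b=\nu\{\ps{\bm s}{\bm u}\ne0\}$ for a $1$-normal $\bm u$ whose support $J$ has $r$ elements. Let $\Lambda$ be large, $\tau\in[1,2]$, and $\zeta\in\mathbb C$ with $|\zeta-1|\le1/2$. Put $y_l=0$ for $l\notin J$, and
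\[
y_l=\exp\Big(\frac{2\ii\tau}{u_l\Lambda}-\frac{2\zeta_l}{\Lambda^2}\Big)\quad(l\in J),\qquad\zeta_1=\zeta,\quad\zeta_l=1\ \text{ for }l\ne1 .
\]
Since $z(e^{-2v})=1/v+O(v)$, for $l\in J$ we have
\[
z(y_l)=\ii u_l\Lambda/\tau+u_l^2\zeta_l/\tau^2+O(1/\Lambda).
\]
Moreover $1/(1-y)=(1+z(y))/2$. Thus \eqref{eq:R} gives, uniformly in $(\tau,\zeta)$ as $\Lambda\to\infty$,
\[
\Lambda^{b-r}R(\bm y)\longrightarrow C\,\tau^{b-r}\prod_{i:\,\ps{\bm s_i}{\bm u}=0}\big(B_i(\tau)+s_{i,1}u_1^2\zeta/\tau^2\big)^{-\alpha_i},
\]
with a complex constant $C\ne0$ and continuous functions $B_i\ge1$. By Cauchy's formula, the $p$th derivatives in $\zeta$ at $\zeta=1$ converge too. That of the product is non-zero with sign $(-1)^p$, because some factor has $s_{i,1}>0$. Integrate these derivatives against a smooth non-zero function $\phi\ge0$ supported in $[1,2]$. With $\hat\phi(x)=\int e^{\ii x\tau}\phi(\tau)d\tau$, we obtain for large $\Lambda$
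\begin{equation}\label{eq:test}
\Lambda^{r-b}\lesssim\sum_{\bm k\in\N^J}|a_{\bm k}|\Big(\frac{k_1}{\Lambda^2}\Big)^pe^{-2|\bm k|/\Lambda^2}\,\Big|\hat\phi\Big(\frac2\Lambda\sum_{l\in J}\frac{k_l}{u_l}\Big)\Big| .
\end{equation}
Assume that $A_1(m)=o(m^{-\gamma})$. As $p>\gamma$, we then have $|a_{\bm k}|(k_1/\Lambda^2)^pe^{-|\bm k|/\Lambda^2}=o(\Lambda^{-2\gamma})$ uniformly in $\bm k$. The sum of the factor $|\hat\phi|$ over $k_1$ is $O(\Lambda)$, uniformly in the other indices. The sum of the remaining exponential over those indices is $O(\Lambda^{2r-2})$. So the right side of \eqref{eq:test} is $o(\Lambda^{2r-1-2\gamma})=o(\Lambda^{r-b})$, a contradiction.

\medskip\noindent\emph{Step 3: order of the truncation error.}
For real $m\ge2$, let $\Phi(m)=m^{-\rho}(\ln m)^{q-1}$ and
\[
\Omega(m)=\sum_{\bm k}a_{\bm k}^2\min(1,k_1/m)^{2p}.
\]
Since $\int_0^1|e^{\ii k\tau/m}-1|^{2p}d\tau\asymp\min(1,k/m)^{2p}$, identity \eqref{eq:parseval} gives
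\begin{equation}\label{eq:Omega}
\Omega(m)\asymp\int_{\R^{d-1}}\int_{-\pi}^\pi\int_0^1|\Delta^p_{\tau/m}g(\theta)|^2\,d\tau\,d\theta\,d\bm\eta .
\end{equation}
By \eqref{eq:circle}, $|g|^2|d\theta|=|\Lap(\ii\bm\xi)|^2|d\xi_1|$. As in Step 1, it follows that
\[
\Omega(m)\lesssim\sum_{\mathcal V,\bm t}\min(1,[w]/m)^{2p}\,[-\chi].
\]
By Property~\ref{prop:L2} and \eqref{eq:flat}, we have $\chi>0$ and $\chi\ge\rho w$, with equality only at the flats that attain $\rho$. A chain contains at most $q$ of them, so Lemma~\ref{lem:cells}(iii) gives $\Omega\lesssim\Phi$.

For the converse, take a chain $V_1\subsetneq\dots\subsetneq V_q$ of such flats, and the cells $Q_{\bm t}$ of Lemma~\ref{lem:cells}(ii). On this chain $w\ge1$ and $\iota_{\bm e_1}=1$, so $\lambda'\lesssim\lambda\lesssim\kappa\asymp[w]$ on the cells. Let $C$ be such that $\kappa\le C[w]$ there, and let $N$ be the largest even integer with $2pC2^N\le m$. For large $m$, Lemma~\ref{lem:diff}(ii) applies with $h=1/m$ and a fixed $M$ on every cell with $[w]=2^N$. The number of these cells is $\gtrsim N^{q-1}$, and each satisfies
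\[
\int_{Q_{\bm t}}|\Lap(\ii\bm\xi)|^2d\bm\xi\asymp[-\chi]=2^{-\rho N}\asymp m^{-\rho}.
\]
They are disjoint, so \eqref{eq:Omega} gives $\Omega\gtrsim\Phi$.

Finally $T\le\Omega\lesssim\Phi$, so that $T(x)\lesssim x^{-\rho}(\ln(2+x))^{q-1}$ for all $x>0$. For $0<\tau_0<1$, with $C'$ independent of $\tau_0$,
\[
\Omega(m)=\int_0^12p\tau^{2p-1}T(\tau m)\,d\tau\le C'\tau_0^{2p-\rho}\Phi(m)+T(\tau_0m).
\]
For a small fixed $\tau_0$ this gives $T(\tau_0m)\gtrsim\Phi(m)$. Hence $T\asymp\Phi$.

\medskip\noindent\emph{Step 4: existence of the constant.}
For $0<r<1$, consider
\[
S(r)=\sum_{\bm k}k_1^{2p}a_{\bm k}^2r^{2k_1}=(2\pi)^{-d}\iint\big|\big((y\partial_y)^pR_{\bm\eta}\big)(re^{\ii\theta})\big|^2\,d\theta\,d\bm\eta .
\]
Put $x=1-r$ and $m=1/x$. As $x\to0$ we have $S\lesssim m^{2p}\Omega(m)$ and $S\gtrsim(\tau m)^{2p}(T(\tau m)-T(m))$ for $0<\tau<1$. With $\tau$ small and fixed, Step 3 gives
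\begin{equation}\label{eq:S}
S\asymp x^{\rho-2p}|\ln x|^{q-1}.
\end{equation}

Call a function \emph{power-constructible} if it lies in the real algebra generated by the real powers and the logarithms of positive globally subanalytic functions. By~\cite[Theorem~2.4]{ccrs}, if such a function of $(r,\bm\xi)$ is integrable in $\bm\xi$ for every $r$, its integral is a power-constructible function of $r$. In the variables $(r,\bm\xi)$, the integrand defining $S$ is a rational function times real powers of positive rational functions. So $S$ is power-constructible.

A positive globally subanalytic function of $x$ has a convergent Puiseux expansion at $0^+$. Near $0^+$, $S$ is therefore a finite sum of terms $x^c(\ln x)^lU(x^{1/N})$, with $c$ real, $l\in\N$, a common integer $N$, and $U$ analytic at $0$. Merge the terms that have the same $l$ and the same $c$ modulo $1/N$, and discard those that vanish. The remaining terms have distinct leading monomials, so one of them dominates. By \eqref{eq:S}, $S\sim Cx^{\rho-2p}|\ln x|^{q-1}$ for some $C>0$.

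Karamata's Tauberian theorem for power series with non-negative coefficients~\cite[XIII.5]{feller} now gives
\[
W(m):=\sum_{k_1\le m}k_1^{2p}a_{\bm k}^2\sim C''m^{2p}\Phi(m),\qquad C''>0 .
\]
Integrating by parts,
\[
T(m)=-m^{-2p}W(m)+2p\int_m^\infty t^{-2p-1}W(t)\,dt\sim C''\Big(\frac{2p}\rho-1\Big)\Phi(m).\qedhere
\]
\end{proof}

\begin{remark}[The logarithm in (i) cannot simply be dropped]
Let $\bm X=(Z,Z)$, with $Z$ gamma of shape $1/2$ and scale $1$. Then $\gamma_1=1/2$ and $a_{(m,m)}=\mathbb E\,\varphi_m(Z)^2$. We have $\varphi_m(x/m)\to\sqrt2J_0(\sqrt{8x})$ by~\cite[Theorem~8.1.3]{szego}, and $\int_0^\infty J_0(\sqrt{8x})^2x^{-1/2}dx=\infty$. Fatou's lemma gives $\sqrt m\,a_{(m,m)}\to\infty$.
\end{remark}

\subsection{A uniform bound}

The constants in Theorem~\ref{thm:main} depend on the distribution. We now give a counterpart of \eqref{eq:claim} that is uniform over a class of Thorin measures, atomic or not.

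\begin{definition}[Spread measures]
Let $b,\varepsilon>0$. A Thorin measure is \emph{$(b,\varepsilon)$-spread} if it is carried by $[0,1/\varepsilon]^d$, has mass at most $1/\varepsilon$, and satisfies $\nu\{\bm s:|\ps{\bm s}{\bm u}|\ge\varepsilon\}\ge b$ for every unit vector $\bm u$.
\end{definition}

By compactness of the sphere, the Thorin measure of a well-behaved gamma convolution is $(|\bm\alpha|/2,\varepsilon)$-spread for some $\varepsilon$.

\begin{theorem}[Uniform decay]\label{thm:uniform}
Let $\bar\gamma=\min(b,(1+b)/2)$. There is a finite constant $B(d,b,\varepsilon)$ such that, for every $(b,\varepsilon)$-spread measure and all $|\bm k|\ge2$,
\[
|a_{\bm k}|\le B(d,b,\varepsilon)\,|\bm k|^{-\bar\gamma}(\ln|\bm k|)^{d-1}.
\]
For every $d\ge2$ and $b>0$, the exponent $\bar\gamma$ is optimal when $\varepsilon$ is small enough.
\end{theorem}

\begin{proof}
Here constants depend only on $d,b,\varepsilon$. For $\Re\bm z\ge\bm0$ we have $|1+\ps{\bm s}{\bm z}|\ge\max(\ell_{\bm s}(\Re\bm z),\ell_{\bm s}(\Im\bm z))$, hence $|\Lap(\bm z)|\lesssim(1+\|\bm z\|)^{-b}$. Fix an integer $p>1+b$. By symmetry, and since $|a_{\bm k}|\le2^{d/2}$, we may assume that $m=k_1=\max_lk_l\ge2p$. On the circle $y=(1-1/m)e^{\ii\theta}$,
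\begin{equation}\label{eq:two}
|R_{\bm\eta}(y)|\lesssim|1-y|^{b-1}\qquad\text{and}\qquad|R_{\bm\eta}(y)|\lesssim m(1+\|\bm\eta\|)^{-b}.
\end{equation}
Let $\mu$ be the sum of $|\beta_1-1|\delta_1$ and the image under $\bm s\mapsto\omega_{\bm s}$ of $\nu$ restricted to $\{s_1>0\}$. Its mass is bounded. By \eqref{eq:factor}, $|(\ln R_{\bm\eta})^{(l)}|\lesssim\int|1-\omega y|^{-l}\mu(d\omega)$ for $1\le l\le p$. Fa\`a di Bruno's formula and H\"older's inequality give $|R_{\bm\eta}^{(p)}|\lesssim|R_{\bm\eta}|\int|1-\omega y|^{-p}\mu(d\omega)$. By Cauchy's formula,
\[
|c_m(\bm\eta)|\lesssim m^{-p}\iint|1-y|^{b-1}|1-\omega y|^{-p}\,d\theta\,\mu(d\omega).
\]
Recall that $\int|1-\omega y|^{-c}d\theta\lesssim m^{c-1}$ for $c>1$ and $|\omega|\le1$. If $b\le1$, we bound $|1-y|^{b-1}$ by $m^{1-b}$. If $b>1$, we use \eqref{eq:omega}, which gives $|1-\omega|^2\le2|1-\omega y|/\varepsilon$ and so
\[
|1-y|\le|1-\omega y|+|1-\omega|\lesssim|1-\omega y|^{1/2}.
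\]
In both cases $|c_m(\bm\eta)|\lesssim m^{-\bar\gamma}$.

Insert this bound in \eqref{eq:sup} on the ball $\|\bm\eta\|\le m^{2(1+\bar\gamma)/b}$, which then contributes $O(m^{-\bar\gamma}(\ln m)^{d-1})$. Outside the ball, the second bound in \eqref{eq:two} gives $|c_m(\bm\eta)|\lesssim m^{-\bar\gamma}(1+\|\bm\eta\|)^{-b/2}$, which contributes $O(m^{-\bar\gamma})$.

For optimality, put mass $b$ on each of $\bm e_1,\bm e_1+\bm e_2,\bm e_3,\dots,\bm e_d$. This measure is $(b,\varepsilon)$-spread for small $\varepsilon$. It has $\beta_2=b$, and the $2$-normal $\bm e_1-\bm e_2$ gives the value $(1+b)/2$. So $\gamma_2\le\bar\gamma$, and Theorem~\ref{thm:main}(i) concludes.
\end{proof}

\subsection{Consistency of the Laguerre estimator}

Given independent observations $\bm X_1,\dots,\bm X_N$, the estimator of~\cite{lmmr} minimizes the loss
\[
L_{\bm m}(\nu)=\sum_{\bm k\le\bm m}\Big(\frac1N\sum_{i=1}^N\varphi_{\bm k}(\bm X_i)-a_{\bm k}(\nu)\Big)^2 .
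\]
Its consistency was derived there from \eqref{eq:claim}, for well-behaved models and $\bm m\to\infty$. We show that consistency does hold, and that neither restriction is needed.

\begin{property}[Consistency]\label{prop:consistency}
Let the observations follow $\mathcal G_{d,n}(\bm\alpha,\bm s)$, with Thorin measure $\nu$ and density $f\in L_2$. Fix $\bm m$ with all $m_j\ge2n+1$. Let $\hat\nu_N$ be any Thorin measures such that $L_{\bm m}(\hat\nu_N)\le L_{\bm m}(\nu)+o(1)$ almost surely. Then, almost surely, $\mathcal G_d(\hat\nu_N)$ has a density $\hat f_N\in L_2$ for large $N$, and $\|\hat f_N-f\|_2\to0$.
\end{property}

\begin{proof}
We may take the $\bm s_i$ distinct. By the law of large numbers, almost surely $a_{\bm k}(\hat\nu_N)\to a_{\bm k}(\nu)$ for $\bm k\le\bm m$. We work on this event, and write $\Lap_N$ for the Laplace transform of $\mathcal G_d(\hat\nu_N)$.

By \eqref{eq:R}, the Taylor coefficients of $\ln\Lap_N$ at $\bm1$ converge up to order $2n+1$. With $\bm x=\bm s/(1+|\bm s|)$,
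\[
\ln\Lap_N(\bm z)=\ln\Lap_N(\bm1)-\int\ln(1+\ps{\bm x}{\bm z-\bm1})\,\hat\nu_N(d\bm s).
\]
Let $\mu_N$ and $\mu$ be the images of $|\bm x|\hat\nu_N$ and $|\bm x|\nu$ in the closed simplex, and $\bm x_1,\dots,\bm x_n$ the atoms of $\mu$. The moments of $\mu_N$ of degree at most $2n$ converge to those of $\mu$. A weak limit point of $(\mu_N)$ gives integral zero to $\prod_i\|\bm x-\bm x_i\|^2$, so it is carried by the $\bm x_i$. Testing against the same product with one factor removed shows that it equals $\mu$. Thus $\mu_N\to\mu$ weakly, and $a_{\bm k}(\hat\nu_N)\to a_{\bm k}(\nu)$ for every $\bm k$. The coefficients are uniformly bounded, so \eqref{eq:R} gives $\Lap_N\to\Lap$ on $(0,\infty)^d$. The distributions therefore converge, and so do the characteristic functions.

By Plancherel's identity, it remains to show that $\int(1+\|\bm\xi\|)^\delta|\Lap_N(\ii\bm\xi)|^2d\bm\xi$ is eventually bounded for some $\delta>0$. By Property~\ref{prop:L2}, we can choose shapes $0<\tilde\alpha_i<\alpha_i$ and $\delta>0$ such that the corresponding function $\tilde\chi$ exceeds $\delta$ on all flats. Let $W_i$ be small disjoint neighborhoods of the $\bm s_i$. For large $N$ we have $\hat\nu_N(W_i)\ge\tilde\alpha_i$. By Jensen's inequality, $|\Lap_N(\ii\bm\xi)|^2$ is then at most the average of $\prod_i\ell_{\bm v_i}^{-2\tilde\alpha_i}$ over $(\bm v_i)\in\prod_iW_i$, under the product of the normalized restrictions of $\hat\nu_N$.

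Fix such vectors $\bm v_i$, and adapt the proof of Lemma~\ref{lem:cells}(i). Given $\bm\xi$, let $i_l$ minimize $\ell_{\bm v_i}(\bm\xi)$ among the $i$ with $\bm s_i\notin V_l=\Span(\bm s_{i_1},\dots,\bm s_{i_{l-1}})$. Define $\bm t\in\N^d$ by $t_1+\dots+t_l=\lfloor\log_2\ell_{\bm v_{i_l}}\rfloor$. If the $W_i$ are small, the matrices $(\bm v_{i_1},\dots,\bm v_{i_d})$ have uniformly bounded inverses. So the set of $\bm\xi$ of a given type has volume $\lesssim[\codim]$, and on it $1+\|\bm\xi\|\lesssim[1]$ and $\ell_{\bm v_i}\ge[\iota_{\bm s_i}]$. Uniformly in the $\bm v_i$,
\[
\int(1+\|\bm\xi\|)^\delta\prod_i\ell_{\bm v_i}^{-2\tilde\alpha_i}\,d\bm\xi\lesssim\sum_{\mathcal V,\bm t}[\delta-\tilde\chi]<\infty .\qedhere
\]
\end{proof}

\section{Investigation of examples}\label{sec:examples}

\subsection{Univariate and bivariate models}

For $d=1$ and $|\bm\alpha|\notin\N$, Definition~\ref{def:exponents} gives $\gamma_1=|\bm\alpha|$, $\rho_1=2|\bm\alpha|-1$ and $q_1=1$, in agreement with Example~\ref{ex:gamma}.

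For a dependent bivariate model, let $\alpha_*$ be the largest mass of a ray other than the two axes. Then
\[
\gamma_j=\min\Big(\beta_j,\ \frac{|\bm\alpha|-\alpha_*+1}2\Big),\qquad
\rho_j=\min\Big(2\beta_j-1,\ |\bm\alpha|-\alpha_*-\frac12,\ 2|\bm\alpha|-2\Big),
\]
where the first entry of each minimum is removed if $\beta_j\in\N$.

\begin{example}[Cherian's distribution]
Let $\bm X=(Z_0+Z_1,Z_0+Z_2)$, where the $Z_i$ are independent gamma variables with scale $1$ and shape $\alpha>1/3$. This model is well-behaved and has a density in $L_2$. We find $\gamma_j=\min(2\alpha,\alpha+1/2)$ and
\[
T_j(m)\sim C\times\begin{cases}
m^{2-6\alpha}&\text{if }1/3<\alpha<3/8,\\
m^{-1/4}\ln m&\text{if }\alpha=3/8,\\
m^{1/2-2\alpha}&\text{if }\alpha>3/8 .
\end{cases}
\]
The origin governs the first regime and the diagonal governs the third. For $\alpha=1$ all masses are integers, and the coefficients still decay only with exponent $3/2$.
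\end{example}

\subsection{Models fitted to a real dataset}

The parameters reported in~\cite{lmmr} for the Loss-Alae data can be inserted in these formulas. The fit with $n=20$ has $\beta_1\approx1.11$, $\beta_2\approx1.26$, $|\bm\alpha|\approx1.897$ and $\alpha_*\approx0.155$. Hence $(\gamma_1,\gamma_2)\approx(1.11,1.26)$ and $(\rho_1,\rho_2)\approx(1.21,1.24)$. The fits with $n=2$ and $n=3$ each have a marginal Thorin mass below $1/2$, so their densities are not in $L_2$ by Property~\ref{prop:L2}.

\section{Conclusion}\label{sec:conclusion}

Apart from independent marginals with integer masses, the Laguerre coefficients of a finite gamma convolution decay polynomially. The exponents can be read from the masses that the Thorin measure gives to finitely many subspaces. This slow decay limits the accuracy of the truncated series as a formula for the density. It does not affect the consistency of the estimator, for which finitely many coefficients suffice.

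Some questions remain open. We have not determined the best power of the logarithm in Theorem~\ref{thm:main}(i), nor the value of the constants $C_j$. For Thorin measures of infinite mass, such as that of the log-normal distribution, Theorem~\ref{thm:exp} excludes exponential decay, but our results do not give the rate.

\appendix
\section{Proofs of auxiliary results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
(i) Given $\bm\xi$, choose $\bm v_1,\dots,\bm v_d$ in turn, with $\bm v_l$ minimizing $\ell_{\bm v}(\bm\xi)$ over $E\setminus V_l$, where $V_l=\Span(\bm v_1,\dots,\bm v_{l-1})$. Ties are broken by a fixed order. The numbers $\ell_{\bm v_l}\ge1$ are non-decreasing, so $t_1+\dots+t_l=\lfloor\log_2\ell_{\bm v_l}\rfloor$ defines $\bm t\in\N^d$. If $\bm v\in E$ lies in $V_{l+1}\setminus V_l$, with $V_{d+1}=\R^d$, then $\ell_{\bm v_l}\le\ell_{\bm v}\lesssim\ell_{\bm v_l}$. Thus $\ell_{\bm v}\asymp2^{t_1+\dots+t_l}=[\iota_{\bm v}]$. There are finitely many possible bases, so the set of $\bm\xi$ leading to a given $(\mathcal V,\bm t)$ has volume $\lesssim\prod_l2^{t_1+\dots+t_l}=[\codim]$.

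(ii) Take a basis $\bm v_1,\dots,\bm v_d$ of $\R^d$ such that each member of the chain is spanned by an initial segment. The numbers $\Lambda_l=[\iota_{\bm v_l}]$ are non-decreasing powers of $2$, and they determine $\bm t$. So for $K\ge1$ the sets
\[
Q_{\bm t}=\{\bm\xi:K^l\Lambda_l\le\ps{\bm v_l}{\bm\xi}<2K^l\Lambda_l\text{ for all }l\}
\]
are disjoint, with volume $\asymp\prod_l\Lambda_l=[\codim]$. Let $\bm v\in E$ have its last non-zero coordinate in this basis at position $l$. Then $\iota_{\bm v}=\iota_{\bm v_l}$ on the chain. If $K$ is large enough, independently of $\bm t$, this coordinate dominates $\ps{\bm v}{\bm\xi}$ on $Q_{\bm t}$, and $\ell_{\bm v}\asymp\Lambda_l$.

(iii) On the set of $\bm t$ with $[w]=2^N$ we have $[-F]=2^{-\rho N}[\rho w-F]$. Fix the $t_l$ at the members where $F>\rho w$. The other members have $w\ge1$, so their $t_l$ can be chosen in at most $(N+1)^{q-1}$ ways. Summing geometric series over the fixed indices, the total of $[-F]$ over the set is $\lesssim2^{-\rho N}(N+1)^{q-1}$. Multiply by $\min(1,2^N/m)^P$ and sum over $N$.
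\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Along a chain, the functions $\iota_{\bm v}$ are non-increasing with values in $\{0,1\}$. Any two of them are therefore comparable, and $[\,\cdot\,]$ commutes with their minima and maxima. Put $\lambda_-=\min(\lambda,\min_{i\in I}\ell_{\bm s_i})$. Then $\lambda/\lambda_-\asymp[\mathbf 1_{w=2}]$.

For $i\in I$ we have $\bm s_i=\bm s_i'+s_{i,1}\bm e_1$, so each of $\lambda,\ell_{\bm s_i},\ell_{\bm s_i'}$ is at most a constant times the sum of the other two. With \eqref{eq:circle}, this gives
\begin{equation}\label{eq:kappa}
\max_{i\in I\cup\{0\}}|1-\omega_iy|^{-1}\asymp\lambda\max_{i\in I}\frac{\ell_{\bm s_i}+\ell_{\bm s_i'}}{\ell_{\bm s_i}}\asymp\lambda\max_{i\in I}\frac{\ell_{\bm s_i}+\lambda}{\ell_{\bm s_i}}\asymp\frac{\lambda^2}{\lambda_-}.
\end{equation}
If $\beta\notin\N$, the left side is $\kappa$ and $\lambda\asymp[\mathbf 1_{w\ge1}]$, which proves the lemma.

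If $\beta\in\N$, then $\min(\lambda,\lambda')\asymp[\mathbf 1_{w\ge1}]$, and we must show that $\kappa\asymp\min(\lambda,\lambda')\lambda/\lambda_-$. Let $C$ be a large constant. Where $\lambda\ge C\lambda'$, we have $\ell_{\bm s_i}\asymp\lambda$ for all $i\in I$, and both sides are $\asymp\lambda'$. Where $\lambda<C\lambda'$, the index attaining $\lambda'$ has $\ell_{\bm s_i}\lesssim\lambda'$, so $\kappa\gtrsim\lambda$. Adding the index $0$ then leaves the order of $\kappa$ unchanged, and \eqref{eq:kappa} concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Put $\alpha_0=1-\beta$. By \eqref{eq:factor},
\[
g(\theta)=R_{\bm\eta}(0)\prod_{i\in I\cup\{0\}}(1-\omega_ie^{\ii\theta})^{-\alpha_i}.
\]

(i) The function $\delta=1/\kappa$ is $1$-Lipschitz in $\theta$ and at most $2$. If $\delta(\theta)\le2ph$, then $\delta\le3ph$ at all points $\theta+lh$, $0\le l\le p$. By the triangle inequality, these $\theta$ contribute at most a constant times $\int_{\delta\le3ph}|g|^r$, as required.

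Let $\delta(\theta)>2ph$. On $[\theta,\theta+ph]$, each $|1-\omega_iy|$ with $i\in I^*$ stays within a factor $2$ of its value at $\theta$. The $l$th derivative of the corresponding factor of $g$ is $\lesssim\delta^{-l}$ times its modulus. If $\beta\notin\N$, Leibniz's rule gives
\[
|\Delta_h^pg(\theta)|\le h^p\sup_{[\theta,\theta+ph]}|g^{(p)}|\lesssim(h\kappa)^p|g(\theta)|,
\]
and (i) follows.

If $\beta\in\N$, the $l$th derivative of the polynomial factor $(1-y)^{\beta-1}$ is $\lesssim\delta^{-l}(|1-y|+\delta)^{\beta-1}$. So the same bound holds with $|g|$ replaced by
\[
g^*=|R_{\bm\eta}(0)|\,(|1-y|+\delta)^{\beta-1}\prod_{i\in I}|1-\omega_iy|^{-\alpha_i}.
\]
Let $\delta_0=\delta(0)>0$. For $\delta_0/4\le|\theta|\le\pi$ we have $\delta\lesssim|1-y|$, hence $g^*\asymp|g|$. For $|\theta|\le\delta_0/2$, both $g^*$ and $\kappa$ stay within constant factors of their values at $0$. The integral of $\min(1,h\kappa)^{pr}(g^*)^r$ over $|\theta|\le\delta_0/4$ is thus comparable to its integral over $\delta_0/4\le|\theta|\le\delta_0/2$. This proves (i).

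(ii) Otherwise there is a sequence of admissible $(\bm\eta,\theta,h)$ with $h\to0$, along which the ratio of the left side to $|g(\theta)|^2$ tends to $0$. Put $\sigma_i=\ii h\omega_iy/(1-\omega_iy)$. Then $|\sigma_i|\le1/(2p)$ for $i\in I^*$, and $|\sigma_0|=h\lambda/2\le M$. For $0\le\tau\le p$,
\[
\frac{g(\theta+\tau h)}{g(\theta)}=\prod_{i\in I\cup\{0\}}\Big(1-\sigma_i\frac{e^{\ii\tau h}-1}{\ii h}\Big)^{-\alpha_i},
\]
where the factor $i=0$ is a non-negative integer power if $0\notin I^*$. Along a subsequence, each $\sigma_i$ has a limit $\bar\sigma_i$, and this quotient converges uniformly on $[0,p]$ to $G(\tau)=\prod_i(1-\bar\sigma_i\tau)^{-\alpha_i}$. Hence $\Delta_\tau^pG(0)=0$ for all $\tau\in[0,1]$. Since $\sum_l(-1)^{p-l}\binom pll^k>0$ for $k\ge p$, the Taylor coefficients of $G$ of order at least $p$ vanish. So $G$ is a polynomial, and the residues of $G'/G$ are non-negative integers.

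The index attaining $\kappa$ has $|\omega_i|\ge1-1/\kappa\to1$, and $h\kappa\ge1/(2pM)$. So $\bar\sigma_i\ne0$ for some $i\in I^*$. Moreover, for $i\in I$, \eqref{eq:circle} and $\lambda'\le M\lambda$ give
\[
|\sigma_0-\sigma_i|=\frac{h\,|1-\omega_i|}{|1-y|\,|1-\omega_iy|}\ge\frac{|1-\omega_i|}{|1-y|}\,|\sigma_i|\gtrsim|\sigma_i| .
\]
If $\bar\sigma_i\ne0$ for some $i\in I$, it follows that $\bar\sigma_i\ne\bar\sigma_0$, and $G'/G$ has a negative residue at $1/\bar\sigma_i$. If not, then $0\in I^*$ and $\bar\sigma_0\ne0$, and the residue at $1/\bar\sigma_0$ is $\beta-1$, which is not an integer. Both cases are impossible.
\end{proof}

\begin{thebibliography}{99}
\bibitem{acw} J. Abate, G. L. Choudhury and W. Whitt. On the Laguerre method for numerically inverting Laplace transforms. \emph{INFORMS J. Comput.} 8 (1996), 413--427.
\bibitem{bmp} Y. Baryshnikov, S. Melczer and R. Pemantle. Asymptotics of multivariate sequences IV: generating functions with poles on a hyperplane arrangement. arXiv:2207.00717.
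\bibitem{bondesson92} L. Bondesson. \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Lecture Notes in Statistics 76, Springer, 1992.
\bibitem{bondesson09} L. Bondesson. On univariate and bivariate generalized gamma convolutions. \emph{J. Statist. Plann. Inference} 139 (2009), 3759--3765.
\bibitem{cherian} K. C. Cherian. A bi-variate correlated gamma-type distribution function. \emph{J. Indian Math. Soc.} 5 (1941), 133--144.
\bibitem{ccrs} R. Cluckers, G. Comte, J.-P. Rolin and T. Servi. Mellin transforms of power-constructible functions. \emph{Adv. Math.} (2024). arXiv:2304.04538.
\bibitem{cgc} F. Comte and V. Genon-Catalot. Laguerre and Hermite bases for inverse problems. \emph{J. Korean Statist. Soc.} 47 (2018), 273--296.
\bibitem{dl} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{dussap} F. Dussap. Anisotropic multivariate deconvolution using projection on the Laguerre basis. \emph{J. Statist. Plann. Inference} 215 (2021), 23--46.
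\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem{gonin} L. Gonin, E. Masiello and V. Maume-Deschamps. A kernel approach to multivariate generalized gammas convolutions. arXiv:2609.24681.
\bibitem{hepp} K. Hepp. Proof of the Bogoliubov--Parasiuk theorem on renormalization. \emph{Comm. Math. Phys.} 2 (1966), 301--326.
\bibitem{kw} D. Kosta and D. Windisch. Classification of real hyperplane singularities by real log canonical thresholds. arXiv:2411.13392.
\bibitem{laverny} O. Laverny. Estimation of high dimensional Gamma convolutions through random projections. arXiv:2203.13741.
\bibitem{lmmr} O. Laverny, E. Masiello, V. Maume-Deschamps and D. Rulli\`ere. Estimation of multivariate generalized gamma convolutions through Laguerre expansions. \emph{Electron. J. Statist.} 15 (2021), 5158--5202. arXiv:2103.03200.
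\bibitem{mfk} J. Miles, E. Furman and A. Kuznetsov. Risk aggregation: a general approach via the class of generalized gamma convolutions. \emph{Variance} (2021).
\bibitem{mustata} M. Musta\c t\u a. Multiplier ideals of hyperplane arrangements. \emph{Trans. Amer. Math. Soc.} 358 (2006), 5015--5023.
\bibitem{szego} G. Szeg\H o. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{thorin} O. Thorin. On the infinite divisibility of the lognormal distribution. \emph{Scand. Actuar. J.} (1977), 121--148.
\bibitem{weinberg} S. Weinberg. High-energy behavior in quantum field theory. \emph{Phys. Rev.} 118 (1960), 838--849.
\bibitem{zlx} Y. Zhang, G. Liu and S. Xiang. Optimal asymptotic analyses on Laguerre and Hermite orthogonal approximation for functions of algebraic and logarithmic regularities. arXiv:2604.17752.
\end{thebibliography}

\end{document}
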